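# Limits of Dual Stabilization in Sequential Quadratic Programming near Critical Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a lower bound for the exact-Hessian stabilized sequential quadratic programming method that does not depend on the rules selecting its stabilization parameters and stepsizes. We consider equality-constrained problems with a simple critical multiplier on the boundary of the set where second-order sufficiency holds, the constraints being 2-regular in the critical direction. Suppose that the constraint Jacobian vanishes at the solution, while the third derivative of the Lagrangian in this direction does not. Then there is an open set adjacent to the solution that the iterates cannot leave, for any nonnegative stabilization parameters and any stepsizes in $(0,1]$. In this set, $k$ iterations reduce the error by a factor of at most a constant times $2^k$, and no noncritical multiplier can be approached. For a nonzero Jacobian, the same holds if the Hessian of the Lagrangian does not annihilate the critical direction, for all parameters that keep the subproblem convex when doubled. For explicit separable problems, such a bound applies to all but an exponentially small fraction of the starting points in a centered cube. We also show that linesearch for the smooth primal-dual penalty function can destroy convergence near critical multipliers.

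**Keywords** Stabilized sequential quadratic programming · Critical Lagrange multiplier · Lower bound · Invariant set · Exact penalty function

**Mathematics Subject Classification** 65K05 · 90C30 · 90C55

## 1 Introduction

Stabilized sequential quadratic programming (sSQP) was devised by Wright [1] for problems with nonunique Lagrange multipliers. It needs no constraint qualification to converge superlinearly near a multiplier satisfying the second-order sufficient condition [2] or, for equality constraints, near any noncritical multiplier [3]. The difficulty is to reach such a neighbourhood. Globalizations have been built on augmented Lagrangians [4, 5] and, by Izmailov, Solodov and Uskov [6], on the smooth primal-dual penalty function of Di Pillo and Grippo [7]. The experiments in [6] reveal a dilemma: large stabilization parameters produce short steps, while small ones let the iterates drift to critical multipliers. Two possible remedies are named there, modifying the directions and controlling the stabilization parameter in some new way.

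We show that the second remedy alone cannot suffice. Under the assumptions of Section 2, we construct an open set, adjacent to a critical primal-dual solution, that is invariant under all admissible sSQP steps at once (Theorem 4.1). Every stepsize in $(0,1]$ is allowed. When the constraint Jacobian vanishes at the solution, every stabilization parameter is admissible. Otherwise, the subproblem must remain convex when the parameter is doubled, and we show that some such restriction is necessary. In this set, even a rule that knows the solution and plans all its steps in advance cannot beat the linear rate $1/2$ of the unstabilized method.

The same set shows that the assumption of noncriticality is essential in [6]. Started there, pure sSQP converges, but the algorithm of [6] must eventually reject an sSQP direction. On a problem in one variable, with the acceptance tests used in [6], all its accumulation points can be infeasible, whatever the bounds on its penalty parameters.

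Earlier results on attraction to critical multipliers concern particular iterations. Evidence of the effect for sSQP was given in [8]. For the unstabilized method and fully quadratic problems, attraction was proved in [9, 10]. The closest result is that of Izmailov, Kurennoy and Solodov [11]. They treat sSQP, with its parameter tied to the residual, as a small perturbation of the Newton method, and obtain a starlike domain of attraction when the Lagrange system is 2-regular. Linesearch for the residual is analyzed in that setting in [12]. A different limitation, failure of primal Q-superlinear convergence at a regular solution, was recently found in [13].

The idea of an invariant region around a singular direction goes back to Reddien [14] and Griewank [15], and underlies [11] as well. Here, however, the step need not be close to the Newton step, and it can make arbitrarily little progress. The errors must therefore be estimated uniformly in the parameters and charged to the progress actually made. We also do not need 2-regularity of the Lagrange system.

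Section 2 gives the setting. Section 3 treats a model problem by exact computation, including some variants of the method. The general lower bound is proved in Section 4 and applied to the penalty function in Section 5. Section 6 examines the assumptions.

## 2 Problem Setting and Preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are four times continuously differentiable. Let $L(x,\lambda):=f(x)+\langle\lambda,h(x)\rangle$, $u:=(x,\lambda)$ and $\Phi(u):=(L_x(u),h(x))$, with subscripts denoting partial derivatives. For a stabilization parameter $\sigma\ge0$, an sSQP direction $d=(\xi,\eta)$ solves

$$L_{xx}(u)\xi+h'(x)^{\rm T}\eta=-L_x(u),\qquad h'(x)\xi-\sigma\eta=-h(x). \tag{2}$$

For $\sigma>0$, this is the optimality system of a quadratic program whose Hessian, after elimination of $\eta$, is

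$$H_\sigma(u):=L_{xx}(u)+\sigma^{-1}h'(x)^{\rm T}h'(x). \tag{3}$$

By an *sSQP sequence* we mean any sequence

$$u^{k+1}=u^k+\alpha_kd^k, \tag{4}$$

where $\alpha_k\in(0,1]$ and $d^k$ solves (2) at $u^k$ for some $\sigma_k\ge0$. *Pure sSQP* takes $\alpha_k=1$ and $\sigma_k=\|\Phi(u^k)\|$.

Let $\Phi(\bar x,\bar\lambda)=0$ and $\bar H:=L_{xx}(\bar x,\bar\lambda)$. The multiplier $\bar\lambda$ satisfies the second-order sufficient condition (SOSC) if $\bar H$ is positive definite on $\ker h'(\bar x)$. It is *critical* if $\bar H\xi\in\operatorname{im}h'(\bar x)^{\rm T}$ for some nonzero $\xi\in\ker h'(\bar x)$. If it is noncritical, pure sSQP started close enough to $(\bar x,\bar\lambda)$ converges superlinearly [3].

Our general results use the following assumptions.

**(A1)** The form $\langle\bar H\xi,\xi\rangle$ is nonnegative on $\ker h'(\bar x)$, and vanishes there exactly on the line spanned by some $\bar\xi\ne0$.

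**(A2)** Some multiplier associated with $\bar x$ satisfies SOSC, and $h$ is 2-regular in the direction $\bar\xi$:
$$\operatorname{im}h'(\bar x)+h''(\bar x)[\bar\xi,\ker h'(\bar x)]=\mathbb R^l.$$

**(A3)** One of the following holds:

- **(F)** $h'(\bar x)=0$ and $L_{xxx}(\bar x,\bar\lambda)[\bar\xi,\bar\xi,\bar\xi]\ne0$;
- **(N)** $\bar H\bar\xi\ne0$.

By (A1), $\bar H\bar\xi\in\operatorname{im}h'(\bar x)^{\rm T}$, so $\bar\lambda$ is critical, and (N) implies $h'(\bar x)\neq0$. Thus (F) and (N) belong to the fully and the non-fully degenerate cases of [6], respectively. By (A2), $\bar x$ is a strict local solution, and multipliers satisfying SOSC exist arbitrarily close to $\bar\lambda$.

In case (F), we call every $\sigma\ge0$ *admissible*. In case (N), $\sigma$ is *admissible at* $u$ if $\sigma=0$ or $H_{2\sigma}(u)$ is positive semidefinite. The factor 2 is familiar from the method of multipliers [16, Chapter 2]. For instance, if $f(x)=-x^2/2$ and $h(x)=x$, a full step multiplies the dual error by $\sigma/(\sigma-1)$, which has modulus at most one exactly when $H_{2\sigma}\ge0$.

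Norms are Euclidean unless marked otherwise. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## 3 A Model Problem

The mechanism is already visible for

$$\text{minimize } x^3/3\quad\text{subject to}\quad x^2/2=0. \tag{5}$$

The solution is $\bar x=0$, and every real number is a multiplier. The only critical one is $0$, and all positive ones satisfy SOSC. Define the open cone
$$\mathcal C:=\{(x,\lambda): x>0,\ -2x<\lambda<0\}.$$

**Proposition 3.1** *For problem (5) and any $u^0\in\mathcal C$, each of the following iterations is well defined for all $\sigma_k\ge0$, remains in $\mathcal C$, and satisfies $x^{k+1}\ge(1-\alpha_k/2)x^k$.*

*(a) Iteration (4), with any $\alpha_k\in(0,2)$.*

*(b) Iteration (4) with $\alpha_k\in(0,1]$, and with $\sigma\eta$ in (2) replaced by $\sigma_k(\lambda^k+\eta-\hat\lambda^k)$, where $\hat\lambda^0=\lambda^0$ and $\hat\lambda^{k+1}\in\{\hat\lambda^k,\lambda^{k+1}\}$.*

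*(c) Iteration (4) with $\alpha_k\in(0,1]$, and with $L_{xx}$ in (2) replaced by $L_{xx}+\pi_k$, where $0\le\pi_k\le\sigma_k/2$, provided $|x^0+\lambda^0|\le x^0/2$.*

*Moreover, pure sSQP converges to $(0,0)$ from every point of $\mathcal C$.*

*Proof* Put $e:=1+\lambda/x$, $\kappa:=\sigma/x$ and $\xi=-\theta x$. The cone $\mathcal C$ is given by $x>0$, $|e|<1$.

We treat (a) and (b) together. Suppose that $\ell:=(\lambda-\hat\lambda)/x\ge0$, with $\ell=0$ in (a). The iteration system reads
$$\eta/x=(1+e)\theta-e,\qquad 1/2-\theta=\kappa(\eta/x+\ell).$$
It has a unique solution, and

$$\frac\eta x+\ell=\frac{(1-e)/2+\ell}{1+\kappa(1+e)}>0. \tag{6}$$

Hence $\theta\le1/2$. The next iterate satisfies
$$x^+=(1-\alpha\theta)x,\qquad e^+=\frac{1-\alpha+\alpha\theta}{1-\alpha\theta}\,e.$$
Since $\theta\le1/2$ and $\alpha<2$, we get $x^+\ge(1-\alpha/2)x$ and $|e^+|\le|e|$. In (b), (6) and $\alpha\le1$ give $\lambda^+\ge\hat\lambda$, so the inequality $\ell\ge0$ persists.

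In (c), put $p:=\pi/x\le\kappa/2$. For the full step,
$$\theta=\frac{1/2+\kappa e}{1+\kappa(1+e+p)}\le\frac12,\qquad e^+=\frac{(1/2+\kappa p)e+(\kappa e^2+p/2)}{(1/2+\kappa p)+\kappa}.$$
If $|e|\le1/2$, then $0\le\kappa e^2+p/2\le\kappa/2$, and so $|e^+|\le1/2$. The cone $\{x>0,\ |e|\le1/2\}$ is convex, which covers shorter steps.

For pure sSQP, (6) gives $\eta=-\lambda/(2+2\kappa(1+e))$, so $|\lambda^k|$ decreases. Then $x^k\le|\lambda^k|/(1-|e_0|)$ and $\kappa_k\le2x^k$ are bounded. Consequently $\lambda^k\to0$ and $x^k\to0$. □

Systems as in (b) arise when sSQP steps serve as inner iterations for an augmented Lagrangian, as in [4]. Since $l=1$, item (a) also covers stabilization on a subspace (cf. [17]) or by any positive semidefinite matrix. For the objective $Mx^3/3$ with $M>0$, rescaling turns the condition in (c) into $\pi_k\le M^2\sigma_k/2$. Thus no primal regularization bounded by a fixed multiple of the dual one works for all problems.

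In higher dimensions, the obstruction can affect nearly every start.

**Corollary 3.1** *Let $l=n$, $f(x)=\sum_ix_i^3/3$ and $h_i(x)=x_i^2/2$. Let $u^0$ be uniformly distributed in $[-a,a]^{2n}$, $a>0$.*

*Then, with probability at least $1-(13/16)^n$, there is an index $i$ such that every sSQP sequence starting at $u^0$ satisfies $x_i^k\ge2^{-k}x_i^0>0$ for all $k$.*

*Proof* System (2) splits into $n$ copies of the system for (5). The events $(x_i^0,\lambda_i^0)\in\mathcal C$ are independent, each with probability $3/16$. Apply Proposition 3.1(a). □

## 4 The General Lower Bound

Throughout this section, (A1)–(A3) hold. We define the invariant set in Section 4.1, analyze one step in Section 4.2, and prove the bound in Section 4.3.

### 4.1 Construction of the Invariant Set

After translating the variables and replacing $f$ by $L(\cdot,\bar\lambda)-f(\bar x)$, we may assume that $\bar x=0$, $\bar\lambda=0$ and $f(0)=0$. An orthogonal transformation of $\mathbb R^l$ gives $h=(h_1,h_2)$, with $l_1$ and $l_2$ components, where $h_1'(0)$ is surjective and $h_2'(0)=0$. These changes preserve (2) and (3).

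Write $\lambda=(\lambda_1,\mu)$, $z:=(x,\lambda_1)$ and $F(z,\mu):=L(x,\lambda)$, and regard $h_2$ as a function of $z$. Then $F(0,\mu)=0$ and $F_z(0,\mu)=0$ for all $\mu$. Let $D(x,\lambda_1):=(0,\lambda_1)$, so that $D=0$ in case (F). With $\zeta:=(\xi,\eta_1)$ and $\nu:=\eta_2$, system (2) becomes

$$W\zeta+h_2'(z)^{\rm T}\nu=-F_z,\qquad \sigma\nu=h_2(z)+h_2'(z)\zeta,\qquad W:=F_{zz}-\sigma D. \tag{7}$$

Let $K(\mu):=F_{zz}(0,\mu)$. The inertia of $K(0)$ is that of $\bar H$ on $\ker h'(0)$, together with $l_1$ positive and $l_1$ negative eigenvalues [18]. So $K(0)$ has $n-1$ positive eigenvalues, $l_1$ negative ones, and a simple zero. For small $\mu$, let $-t(\mu)$ be the eigenvalue continuing this zero, and let $v(\mu)$ be a smooth unit eigenvector. The $x$-part of $v(0)$ is a nonzero multiple of $\bar\xi$.

The following objects depend smoothly on $\mu$. Let $R$ be the inverse of $K$ on $v^\perp$, extended by $Rv=0$, and set
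$$B:=h_2''(0)[v,\cdot],\quad b:=Bv,\quad \beta:=\|b\|^2,\quad \tau:=\tfrac12F_{zzz}(0,\mu)[v,v,v],\quad\delta:=\langle Dv,v\rangle.$$
Differentiating $Kv=-tv$ gives

$$t'(\mu)\nu=-\langle b,\nu\rangle,\qquad v'(\mu)\nu=-RB^{\rm T}\nu+O(|t|\,\|\nu\|). \tag{8}$$

**Lemma 4.1** *For all small $\mu$, the following hold.*

*(a) $b\ne0$, and $G:=NBRB^{\rm T}$ is positive definite on $b^\perp$, where $N$ is the orthogonal projector onto $b^\perp$.*

*(b) Let $\Pi_c:=RB^{\rm T}(cI+G)^{-1}NB$, the inverse being taken on $b^\perp$. There is a fixed norm $\|\cdot\|_*$ such that $\|\Pi_cy\|_*\le(1+O(\|\mu\|))\|y\|_*$, uniformly in $c\ge0$ and $y$.*

*Proof* It suffices to prove (a) at $\mu=0$. If the multiplier $(0,\tilde\mu)$ satisfies SOSC, then $\langle\tilde\mu,b\rangle>0$, so $b\neq0$.

For $\nu\perp b$ we have $B^{\rm T}\nu\perp v$, and hence $(\xi,\eta_1):=RB^{\rm T}\nu$ solves $K(\xi,\eta_1)=B^{\rm T}\nu$. The $\lambda_1$-part of $B^{\rm T}\nu$ is zero. Therefore $\xi\in\ker h'(0)$ and $\langle G\nu,\nu\rangle=\langle\bar H\xi,\xi\rangle\ge0$. If equality holds, $\xi$ is a multiple of $\bar\xi$. Then the $x$-part $\bar H\xi+h_1'(0)^{\rm T}\eta_1$ of $B^{\rm T}\nu$ is orthogonal to $\ker h'(0)$, and (A2) gives $\nu=0$.

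For (b), put $\|y\|_*:=\|y-\Pi_0y\|+\|NBy\|$, with all matrices taken at $\mu=0$. This is a norm. At $\mu=0$ we have $\Pi_0\Pi_c=\Pi_c$ and $NB\Pi_c=G(cI+G)^{-1}NB$, so $\|\Pi_cy\|_*\le\|y\|_*$. Finally, $(cI+G)^{-1}N=(cI+GN+I-N)^{-1}N$, and the matrix inverted on the right is uniformly positive definite. Hence $\Pi_c$ is Lipschitz in $\mu$, uniformly in $c$. □

Replacing $v$ by $-v$ changes the sign of $\tau$. In case (F), where $\delta=0$, we choose $\tau(0)>0$. In case (N), where $\delta(0)>0$, we choose $\tau(0)\le0$. In both cases, the polynomial
$$g(r):=r^2-\tau r-\beta\delta/2$$
has the positive root $r_*(\mu):=(\tau+\sqrt{\tau^2+2\beta\delta})/2$, which is smooth in $\mu$.

Write $z=sv+y$ with $y\perp v$, and put $r:=t/s$. For small $\varepsilon>0$, let $\mathcal T$ consist of the points with $s>0$, $t>0$ and

$$|r-r_*|+t^{1/4}<\varepsilon,\qquad\|y\|_*<s^{7/4},\qquad\|\mu\|+t^{1/2}<\varepsilon^4. \tag{9}$$

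This set is open. It contains the points with $\mu=-cb(0)$ and $z=(t/r_*)v$ for all small $c>0$, so its closure contains the origin.

From now on, the constants in $O(\cdot)$ and $\asymp$ depend only on the problem and on $(\bar x,\bar\lambda)$. They do not depend on $\varepsilon$, on the point of $\mathcal T$, on $\sigma$, or on the stepsize. We take $\varepsilon$ sufficiently small. On $\mathcal T$, we have $r=r_*(0)+O(\varepsilon)$ and $s\asymp t<\varepsilon^8$.

Put $\kappa:=\sigma/s$ and $\gamma:=\sigma\delta/t=\kappa\delta/r$. If $\gamma\le2$, then $\sigma D=O(s)$ in both cases, and Taylor expansion in $z$ gives

$$\langle F_z,v\rangle=(\tau-r)s^2+O(s^{11/4}),\qquad RF_z=y+O(s^2), \tag{10}$$

$$W=K+O(s),\quad Wv=O(s),\quad\langle Wv,v\rangle=(2\tau-r-\kappa\delta)s+O(s^{7/4}), \tag{11}$$

$$h_2=\tfrac12s^2b+sBy+O(s^3),\quad h_2'=sB+O(s^{7/4}),\quad h_2'v=sb+By+O(s^2). \tag{12}$$

In particular, on $\mathcal T$,

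$$\|x\|\asymp\|z\|\asymp s\asymp t,\qquad\|h_2\|\asymp s^2,\qquad\|\Phi\|=O(s^{7/4}). \tag{13}$$

### 4.2 Analysis of One Step

To leading order, (7) will reduce to the scalar system

$$a=(2\tau-r-\kappa\delta)\theta-(\tau-r),\qquad\kappa a=\beta(1/2-\theta). \tag{14}$$

Its determinant is

$$\Delta:=\beta+\kappa(2\tau-r-\kappa\delta)=(1-\gamma)(\beta+\kappa r)-2\kappa g(r)/r. \tag{15}$$

We first express admissibility in terms of $\gamma$.

**Lemma 4.2** *At any point of $\mathcal T$, every admissible $\sigma$ satisfies $\gamma\le3/5$, and $H_\sigma$ is positive definite if in addition $\sigma>0$. Every $\sigma\in[0,\|\Phi\|]$ is admissible.*

*Proof* Let $Z=K+O(s)$ be symmetric. Its compression to $v^\perp$ has $n-1$ positive and $l_1$ negative eigenvalues, all bounded away from zero. Since $Zv=O(s)$, the Schur complement of this block equals $\langle Zv,v\rangle+O(s^2)$.

In case (F), $\gamma=0$ and $r=\tau+O(\varepsilon)$. Taking $Z=W=L_{xx}$ and using (11), we see that $L_{xx}$ is positive definite.

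In case (N), choose $\sigma$ so that $\gamma=4/5$ or $\gamma=6/5$. Then $\kappa\asymp1$. For $Z:=W+\sigma^{-1}(h_2')^{\rm T}h_2'$, relations (11), (12) and (15) give
$$\langle Zv,v\rangle=s\Delta/\kappa+O(s^{7/4}),\qquad\Delta=(1-\gamma)(\beta+\kappa r)+O(\varepsilon).$$
So $Z$ is nonsingular, with $l_1$ negative eigenvalues for $\gamma=4/5$ and $l_1+1$ for $\gamma=6/5$.

The matrix $H_\sigma$ is the Schur complement of the block $-\sigma I$ of $Z$, and it is nonincreasing in $\sigma$. Hence it is positive definite for $0<\gamma\le4/5$, and has a negative eigenvalue for $\gamma\ge6/5$. The assertions follow, since $\sigma\le\|\Phi\|$ implies $\gamma=O(s^{3/4})$ by (13). □

The next lemma shows that, in the scalar system, no admissible step moves $r$ away from $r_*$.

**Lemma 4.3** *Consider a point of $\mathcal T$, and let $\gamma\le3/5$ and $\alpha\in(0,1]$. Put $\omega:=(1-\gamma)\beta/\Delta$.*

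*Then $0<\omega\le1$ and $\omega\asymp1/(1+\kappa)$. System (14) has a unique solution $(a_0,\theta_0)$, where $a_0=r\omega/2$, $\theta_0=\omega/2+O(\varepsilon)$ and $\theta_0\le1/2$. Moreover,*

$$\left|\frac{r-\alpha a_0}{1-\alpha\theta_0}-r_*\right|\le\left(1-\frac{\alpha(1-\omega)}{10}\right)|r-r_*|. \tag{16}$$

*Proof* Since $g(r)=O(\varepsilon)$, (15) yields
$$\omega=\frac\beta{\beta+\kappa r(1+O(\varepsilon))},\qquad\frac{\kappa r\omega}\beta=(1-\omega)(1+O(\varepsilon)).$$
Solving (14) gives $a_0=r\omega/2$ and $\theta_0=1/2-\kappa r\omega/(2\beta)$. This proves everything except (16).

By (15), $r\theta_0-a_0=-\kappa g(r)/\Delta$. Also, $g(r)=(r-r_*)(r+r_*-\tau)$. So the left-hand side of (16) equals $|1-\alpha\Gamma|\,|r-r_*|$, where
$$\Gamma:=\frac{\kappa(r+r_*-\tau)}{\Delta(1-\alpha\theta_0)}=\frac{(1+\chi)(1-\omega)}{(1-\gamma)(1-\alpha\omega/2)}(1+O(\varepsilon)),$$
and $\chi$ is the value of $1-\tau/r_*=\beta\delta/(2r_*^2)$ at $\mu=0$. In particular, $\Gamma\ge(1-\omega)/2$.

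In case (F), $\chi=\gamma=0$, and so $\Gamma\le1+O(\varepsilon)$. In case (N), our choice of sign gives $\chi\ge1$. If $\sigma=0$, then $\Gamma=0$. Otherwise, $\omega/(1-\omega)=(2\chi/\gamma)(1+O(\varepsilon))$, and $\alpha\le1$ gives
$$\Gamma\le\frac{(1+\chi)\gamma}{(1-\gamma)(\gamma+\chi)}(1+O(\varepsilon))\le\frac{2\gamma}{1-\gamma^2}(1+O(\varepsilon))\le\frac{15}8+O(\varepsilon).$$
Thus $(1-\omega)/2\le\Gamma\le19/10$ in both cases, which implies (16). □

We now compare the true step with the scalar one. A superscript $+$ denotes values at $(z+\alpha\zeta,\mu+\alpha\nu)$.

**Lemma 4.4** *Under the assumptions of Lemma 4.3, system (7) has a unique solution, and*

$$\|\mu^+-\mu\|=O(\alpha\omega s^{3/4}),\qquad t^+=t\big(1-\alpha\omega/2+O(\alpha\omega s^{1/2})\big), \tag{17}$$

$$s^+=s\big(1-\alpha\theta_0+O(\alpha s^{1/2})\big), \tag{18}$$

$$\|y^+\|_*\le\big((1-\alpha/2)^2+O(\alpha\varepsilon)\big)s^{7/4}. \tag{19}$$

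*Proof* Write the unknowns as
$$\zeta=-\theta sv+s^{7/4}w,\quad w\perp v,\qquad\nu=(as/\beta)b+s^{3/4}p,\quad p\perp b.$$
Put $\hat y:=s^{-7/4}y=O(1)$ and $E:=1+|\theta|+|a|+\|w\|+\|p\|$. Apply $\langle\cdot,v\rangle$ and $R$ to the first equation in (7). By (10)–(12),

$$a=(2\tau-r-\kappa\delta)\theta-(\tau-r)+O(s^{1/2}E), \tag{20}$$

$$w=-\hat y-RB^{\rm T}p+O(s^{1/4}E). \tag{21}$$

By (12), the second equation reads
$$\sigma\nu=(1/2-\theta)s^2b+s^{11/4}B((1-\theta)\hat y+w)+O(s^3E).$$
Applying $\langle\cdot,b\rangle$ and $N$, we obtain

$$\kappa a=\beta(1/2-\theta)+O(s^{3/4}E), \tag{22}$$

$$(\kappa/s)p=NB((1-\theta)\hat y+w)+O(s^{1/4}E). \tag{23}$$

The coefficient of $\theta$ in (20) is bounded, because $\kappa\delta=\gamma r$. Eliminating $\theta$ by (22) gives $a\Delta/\beta=r(1-\gamma)/2+O(s^{1/2}E)$. Since $\kappa\omega=O(1)$, it follows that

$$a=a_0+O(\omega s^{1/2}E),\qquad\theta=\theta_0+O(s^{1/2}E). \tag{24}$$

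Substituting (21) into (23) gives

$$p=((\kappa/s)I+G)^{-1}\big(-\theta NB\hat y+O(s^{1/4}E)\big). \tag{25}$$

By Lemma 4.1, this inverse has norm $O(1/(1+\kappa/s))=O(\omega)$. Now (21), (24) and (25) imply $E=O(1)+O(s^{1/4}E)$, and so $E=O(1)$.

For the homogeneous system, the same computation applies with the terms free of unknowns deleted and $E$ replaced by $E-1$. It gives $E-1=O(s^{1/4}(E-1))$, so the only solution is zero. Hence (7) is uniquely solvable.

We have $a=O(\omega)$ and $p=O(\omega)$, so $\nu=O(\omega s^{3/4})$. By (8), $t^+=t-\alpha as+O(\alpha^2\|\nu\|^2)$, and (17) follows from (24). Also by (8),
$$v^+-v=-\alpha s^{3/4}RB^{\rm T}p+O(\alpha s),\qquad\langle v^+,v\rangle=1-\tfrac12\|v^+-v\|^2=1+O(\alpha s^{3/2}).$$
As $z^+=(1-\alpha\theta)sv+y+\alpha s^{7/4}w$, we get
$$s^+=\langle z^+,v^+\rangle=(1-\alpha\theta)s+O(\alpha s^{5/2}),$$
which gives (18). Finally, using (21) and then (25),
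$$\begin{aligned}y^+=z^+-s^+v^+&=y+\alpha s^{7/4}\big(w+(1-\alpha\theta)RB^{\rm T}p\big)+O(\alpha s^2)\\&=(1-\alpha)y-\alpha^2\theta s^{7/4}RB^{\rm T}p+O(\alpha s^2)\\&=(1-\alpha)y+\alpha^2\theta^2\Pi_{\kappa/s}y+O(\alpha s^2).\end{aligned}$$
Since $\theta^2\le1/4+O(\varepsilon)$, Lemma 4.1(b) yields (19). □

### 4.3 Invariance and Rate of Convergence

**Theorem 4.1** *Let (A1)–(A3) hold. There exist an open set $\mathcal T$, whose closure contains $(\bar x,\bar\lambda)$, and a constant $c_0>0$ with the following properties. Take any $u^0\in\mathcal T$, any stepsizes $\alpha_k\in(0,1]$, and any parameters $\sigma_k$ admissible at $u^k$ (in case (F), any $\sigma_k\ge0$).*

*(a) The sSQP sequence is uniquely defined and remains in $\mathcal T$. The matrix $H_{\sigma_k}(u^k)$ is positive definite whenever $\sigma_k>0$.*

*(b) For all $k$,*
$$\|x^k-\bar x\|\ge c_0\,2^{-k}\|x^0-\bar x\|,\qquad\|h(x^k)\|\ge c_0\|x^k-\bar x\|^2.$$
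*If all $\sigma_j$ are positive, then also*
$$\|x^k-\bar x\|\ge c_0\Big(\|x^0-\bar x\|^{-1}+\sum_{j<k}\alpha_j/\sigma_j\Big)^{-1}.$$

*(c) If $\sum_k\alpha_k/(1+\sigma_k)=\infty$, the sequence converges to $(\bar x,\lambda^*)$, where $\lambda^*$ is a critical multiplier. Otherwise, $\inf_k\|h(x^k)\|>0$.*

*(d) All values $\sigma_k\in[0,\|\Phi(u^k)\|]$ are admissible. With such values and $\alpha_k=1$, it holds that $\|x^{k+1}-\bar x\|/\|x^k-\bar x\|\to1/2$.*

*Proof* Let $\mathcal T$ be given by (9). In view of Lemmas 4.2 and 4.4, for (a) it remains to show that one step preserves (9). By (17) and (18), $t^+>0$ and $s^+>0$. Moreover, $t^+\le(1-\alpha\omega/3)t$, and therefore

$$t^{1/2}-(t^+)^{1/2}\ge\alpha\omega t^{1/2}/6\ge\|\mu^+-\mu\|. \tag{26}$$

This preserves the third inequality in (9).

By (18) and $\theta_0\le1/2$,
$$(s^+)^{7/4}\ge\big((1-\alpha/2)^{7/4}-O(\alpha\varepsilon)\big)s^{7/4}.$$
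Since $(1-\alpha/2)^{7/4}-(1-\alpha/2)^2\ge\alpha/32$, estimate (19) preserves the second inequality.

By (17) and (18), $r^+=(r-\alpha a_0)/(1-\alpha\theta_0)+O(\alpha s^{1/2})$ and $r_*^+=r_*+O(\alpha s^{3/4})$. Hence (16) gives
$$|r^+-r_*^+|+(t^+)^{1/4}\le\Big(1-\frac{\alpha(1-\omega)}{10}\Big)|r-r_*|+\Big(1-\frac{\alpha\omega}{12}\Big)t^{1/4}+O(\alpha t^{1/2}).$$
If $\omega\ge1/2$, the right-hand side is at most $|r-r_*|+t^{1/4}<\varepsilon$. If $\omega<1/2$, it is at most
$$(1-\alpha/20)(|r-r_*|+t^{1/4})+O(\alpha t^{1/4})\le(1-\alpha/20)\varepsilon+O(\alpha\varepsilon^2)<\varepsilon.$$
This proves (a).

For (b), relations (17) and (26) give
$$t_{k+1}\ge\tfrac12t_k\big(1-O(\alpha_k\omega_kt_k^{1/2})\big),\qquad\sum_k\alpha_k\omega_kt_k^{1/2}\le6\varepsilon^4.$$
Thus $t_k\ge2^{-k}t_0(1-O(\varepsilon^4))$. Furthermore, $\omega_k\asymp t_k/(t_k+\sigma_k)$, so
$$1/t_{k+1}-1/t_k=O(\alpha_k\omega_k/t_k)=O(\alpha_k/\sigma_k).$$
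Together with (13), these estimates prove (b).

For (c), by (17), the decreasing sequence $\{t_k\}$ tends to zero if and only if $\sum_k\alpha_k\omega_k=\infty$. We also have
$$\frac{t_k}{1+\sigma_k}\le\frac{t_k}{t_k+\sigma_k}\le\frac1{1+\sigma_k}.$$
If $\sum_k\alpha_k/(1+\sigma_k)$ is finite, the right inequality shows that $\inf_kt_k>0$, and (13) applies. If it is infinite, the left inequality excludes $\inf_kt_k>0$, so $t_k\to0$ and $z^k\to0$. By (26), $\{\mu^k\}$ converges to some $\mu^*$, and $t(\mu^*)=0$. Then $K(\mu^*)v(\mu^*)=0$, which means that the multiplier $(0,\mu^*)$ is critical.

In (d), admissibility is part of Lemma 4.2, and the sequence converges by (c). Since $\kappa_k=O(s_k^{3/4})\to0$, (18) gives $s_{k+1}/s_k\to1/2$. Finally, $x^k/s_k$ tends to the $x$-part of $v(\mu^*)$, which is nonzero. □

Thus the best linear rate attainable from $\mathcal T$ is exactly $1/2$, and it is attained with no stabilization at all. Stabilization can make matters much worse: if $\sigma_k$ is bounded away from zero, the error is at least of order $1/k$. By (a), the subproblems with $\sigma_k>0$ are strictly convex, so a Hessian correction triggered only by nonconvexity is never used.

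**Remark 4.1** The theorem covers any corank $l_2$ compatible with (A2). In the reduced coordinates, $\ker\Phi'(0)=\operatorname{span}\{v\}\times\mathbb R^{l_2}$. The compression of $\Phi''(0)[(sv,\nu)]$ to this subspace is
$$\begin{pmatrix}2\tau s+\langle b,\nu\rangle&sb^{\rm T}\\sb&0\end{pmatrix},$$
which has rank at most two. For $l_2\ge2$, the 2-regularity of $\Phi$ required in [11] therefore fails in every direction of the kernel.

## 5 Consequences for the Primal-Dual Penalty Function

The globalization in [6] uses the function

$$\varphi_{c_1,c_2}(u):=L(u)+\frac{c_1}2\|h(x)\|^2+\frac{c_2}2\|L_x(u)\|^2.$$

We recall what we need of [6, Algorithm 3.1], which we call the *globalized algorithm*. It has parameters $\bar\sigma,\rho>0$ and $q>1$, test functions $\psi_1,\psi_2,\psi_3$, and bounds $C_i$ on the penalty parameters, with $0<c_i\le C_i$ initially. It stops if $\Phi(u^k)=0$. Otherwise, it solves (2) with $\sigma_k=\min\{\bar\sigma,\|\Phi(u^k)\|\}$, and accepts $d^k$ if

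$$\langle\varphi_{c_1,c_2}'(u^k),d^k\rangle\le-\rho\|d^k\|^q. \tag{27}$$

If (27) fails but

$$\|h(x^k)\|\ge\psi_1(\sigma_k),\qquad\langle h(x^k),h'(x^k)\xi^k\rangle\le-\psi_2(\|h(x^k)\|), \tag{28}$$

then $c_1$ is raised, by at least a fixed amount, to a value for which (27) holds. If (28) fails too but $\|L_x(u^k)\|\ge\psi_3(\sigma_k)$, the same is done with $c_2$.

A new value exceeding $C_i$ is reset to $C_i$, and the direction is then *rejected*. It is also rejected if (27) fails and neither update applies, or if (2) is unsolvable. A rejected direction is replaced by $-Q_k\varphi_{c_1,c_2}'(u^k)$, with $Q_k$ positive definite. The stepsize is found by Armijo backtracking from 1.

The penalty parameters are eventually constant. If the matrices $Q_k$ are bounded and uniformly positive definite, every accumulation point is stationary for the final $\varphi_{c_1,c_2}$ [6, Theorem 4.1].

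**Theorem 5.1** *Let (A1)–(A3) hold, and let $\mathcal T$ be the set constructed above.*

*(a) Suppose that a sequence as in Theorem 4.1 satisfies*
$$\varphi_{c_1,c_2}(u^{k+1})\le\max_{0\le j<M}\varphi_{c_1,c_2}(u^{k-j})$$
*for all large $k$, with some fixed $c_1,c_2\ge0$ and $M\ge1$. Then $\inf_k\|h(x^k)\|>0$.*

*(b) Whatever its parameters, if the globalized algorithm has an iterate in $\mathcal T$, it rejects the sSQP direction at that iteration or a later one.*

*Proof* Since $r_*\ge\tau$, on $\mathcal T$ we have
$$L(u)-f(\bar x)=(\tau/3-r/2)s^3+O(s^{7/2})\le-r_*(0)s^3/7.$$
By (13), the penalty terms are $O((c_1+c_2)s^{7/2})$. Hence $\varphi_{c_1,c_2}<f(\bar x)$ at all points of $\mathcal T$ with $s$ small enough.

If (a) were false, Theorem 4.1(c) would give $u^k\to(\bar x,\lambda^*)$. Then $\varphi_{c_1,c_2}(u^k)$ would tend to $f(\bar x)$ while being strictly smaller for all large $k$. This is impossible, because the maximum over the last $M$ iterates is eventually nonincreasing.

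For (b), suppose that no further direction is rejected. By Theorem 4.1, the sequence stays in the bounded set $\mathcal T$, and (a) gives $\inf_k\|h(x^k)\|>0$ along its tail. By [6, Theorem 4.1], $\varphi_{c_1,c_2}'(u^k)\to0$ along a subsequence. Along it, (27) gives $d^k\to0$, and then (2) gives $h(x^k)\to0$, a contradiction. □

Item (a) includes the nonmonotone linesearch tested in [6]. We next show that the safeguarding directions need not restore convergence.

**Proposition 5.1** *Apply the globalized algorithm to (5) with $q=2$, $\psi_1(t)=\psi_3(t)=t/2$ and $\psi_2(t)=t^2/2$, as in [6, Section 6], and with $Q_0=I$. Let the remaining parameters, including $c_i\le C_i$, be arbitrary.*

*Then there is an open subset of $\mathcal C$, with the origin in its closure, from which the iterates are bounded and every accumulation point satisfies $h(x)\ne0$ and $h'(x)^{\rm T}h(x)\ne0$.*

*Proof* In this proof, constants may depend on the parameters of the algorithm. Consider $u=(x,-rx)$, with $x>0$ small and $r$ close to $\hat r:=1+\sqrt3/2<2$. Uniformly in $c_i\le C_i$,
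$$\Phi(u)=x^2(1-r,\,1/2),\qquad\varphi_{c_1,c_2}'(u)=\Phi(u)+O(x^3),\qquad d=-u/2+O(x^2).$$
The left-hand side of (27) is $O(x^3)$, so (27) fails for all $c_i\le C_i$. The second test in (28) and the test involving $\psi_3$ hold. The first test in (28) holds exactly when $r\le\hat r$. Thus the direction is rejected, and the algorithm sets $c_2=C_2$ if $r>\hat r$, and $c_1=C_1$ if $r\le\hat r$.

Start with $x^0$ small and $\hat r<r_0<\hat r+x^0/2$. The first iteration sets $c_2=C_2$. Since $\varphi_{c_1,c_2}''(u)=O(\|u\|)$, the unit gradient step is accepted. It gives
$$r_1=r_0+x^0\big(1/2+r_0(1-r_0)\big)+O((x^0)^2)<\hat r,$$
because $1/2+\hat r(1-\hat r)<-1$. The second iteration therefore sets $c_1=C_1$.

From $u^1$ on, the algorithm is a descent method for the fixed function
$$\varphi_{C_1,C_2}(u)=x^2\Big(-\frac x6+\frac{x+\lambda}2+\frac{C_1x^2}8+\frac{C_2(x+\lambda)^2}2\Big).$$
Its value at $u^1$ is $(1/3-r_1/2)(x^1)^3+O((x^1)^4)<0$. The corresponding level set lies inside an ellipse, so it is compact, and it does not meet the line $x=0$. □

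Pure sSQP converges to the solution from all these starting points, by Proposition 3.1. The conclusion of [6, Theorem 4.1] thus cannot be strengthened to stationarity for (1), even for generic penalty parameters. This is an asymptotic statement: the starting points constructed approach the origin as $C_1$ and $C_2$ grow, and for very large bounds a practical stopping test would already be satisfied there.

## 6 On the Role of the Assumptions

The third-order condition in (F) cannot be omitted. This also explains why the phenomenon does not appear in the fully quadratic setting of [9, 10].

**Example 6.1** Let $f$ and the components of $h$ be quadratic forms, and let some multiplier associated with $\bar x=0$ be noncritical. Then $L_{xx}$ is nonsingular for almost every $\lambda$. For such $\lambda$ and any $x$, the solution of (2) tends to $(-x,0)$ as $\sigma\to\infty$. A single full step with large $\sigma$ therefore enters the region of superlinear convergence around $(0,\lambda)$.

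In case (N), some restriction on $\sigma$ is necessary, although we do not claim that the factor 2 is optimal.

**Example 6.2** Let $f(x)=x_1x_2$ and $h(x)=(x_2,x_1^2/2)$. Conditions (A1), (A2) and (N) hold at $\bar x=0$, $\bar\lambda=0$. Start with $x_1\ne0$ and $\lambda_2\ne-|x_1|/\sqrt2$. A full step with $\sigma=0$ halves $x_1$ and $\lambda_2$, and makes $\lambda_1=-x_1$. Subsequent full steps with $\sigma>0$ preserve this equality and satisfy
$$(x_1^2+\sigma\lambda_2-\sigma^2)x_1^+=(x_1^2/2-\sigma^2)x_1,\qquad x_2^+=\sigma(x_1-x_1^+).$$
The choice $\sigma=|x_1|/\sqrt2$ gives $x_1^+=0$. One more step, with any positive $\sigma\ne\lambda_2$, solves the Lagrange system exactly. So unrestricted parameters give finite termination from almost every starting point.

Finally, changes outside the class considered here can remove the obstruction. For (5), a step with $\sigma=0$ and $\alpha=2$ reaches the solution, so the range of stepsizes in Proposition 3.1(a) is sharp. A full step with $\sigma=0$ and the Hessian shifted by $\pi>-\lambda$ gives $\lambda^+=(\lambda+\pi)/2>0$, and so leaves $\mathcal C$.

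## 7 Conclusions

Under (A1)–(A3), there is an open set of starting points from which no admissible stabilization parameters and no stepsizes in $(0,1]$ give sSQP a rate better than $1/2$, or lead it to a noncritical multiplier. In the fully degenerate case, this covers every possible rule for the stabilization parameter. On the same set, descent for the smooth primal-dual penalty function with fixed parameters is incompatible with convergence to a solution by such steps. A globalization that is to be superlinearly convergent from almost every starting point on these problems must therefore leave this class of steps.

## References

1. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253–275 (1998)
2. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125, 47–73 (2010)
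3. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. 133, 93–120 (2012)
4. Gill, P.E., Robinson, D.P.: A globally convergent stabilized SQP method. SIAM J. Optim. 23, 1983–2010 (2013)
5. Izmailov, A.F., Solodov, M.V., Uskov, E.I.: Combining stabilized SQP with the augmented Lagrangian algorithm. Comput. Optim. Appl. 62, 405–429 (2015)
6. Izmailov, A.F., Solodov, M.V., Uskov, E.I.: Globalizing stabilized sequential quadratic programming method by smooth primal-dual exact penalty function. J. Optim. Theory Appl. 169, 148–178 (2016)
7. Di Pillo, G., Grippo, L.: A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. 17, 618–628 (1979)
8. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. 126, 231–257 (2011)
9. Uskov, E.I.: On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. 53, 1272–1286 (2013)
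10. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. 152, 33–73 (2015)
11. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167, 355–379 (2018)
12. Fischer, A., Izmailov, A.F., Solodov, M.V.: Unit stepsize for the Newton method close to critical solutions. Math. Program. 187, 697–721 (2021)
13. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
14. Reddien, G.W.: On Newton's method for singular problems. SIAM J. Numer. Anal. 15, 993–996 (1978)
15. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35, 95–111 (1980)
16. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
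17. Izmailov, A.F., Uskov, E.I.: Subspace-stabilized sequential quadratic programming. Comput. Optim. Appl. 67, 129–154 (2017)
18. Gould, N.I.M.: On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. Math. Program. 32, 90–99 (1985)
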